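# Lossless restarts of the GMRES method for Sylvester equations

Claude

*Autonomous unpublished manuscript*

We show that restarted block GMRES, applied in exact arithmetic to a nonsingular Sylvester equation $AX-XB=C$, can produce exactly the iterates of unrestarted GMRES, even if it is restarted after every iteration. This happens, for instance, whenever $A$ is real symmetric, $B$ is real normal without real eigenvalues, and the initial residual is real of rank one. We characterize the phenomenon for every restart length and for generic complex initial residuals of any given rank $q$, assuming that the minimal polynomial of $A$ has sufficiently high degree. The matrix $A$ must be normal, with its eigenvalues on a line or a circle. If $B$ is diagonalizable, its eigenvalues must have multiplicity at least $q$ and form mirror pairs with respect to this curve, with orthogonal eigenspaces in each pair. These conditions are also sufficient, and we give their form for defective $B$. The mechanism is that the range of the GMRES residual retains the part of the discarded basis that is needed later.

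**Keywords:** Sylvester equation, restarted GMRES, block Krylov subspace, Faber–Manteuffel theorem, breakdown

**AMS subject classification:** 65F10, 65F45

## 1. Introduction

The subject of this paper is the Sylvester equation

$$\mathcal S(X):=AX-XB=C, \tag{1.1}$$

with $A\in\mathbb C^{N\times N}$, $B\in\mathbb C^{p\times p}$ and $C\in\mathbb C^{N\times p}$. Families of shifted linear systems have this form, with $B$ diagonal. So do discretized time-periodic diffusion problems, with $B$ circulant or skew-symmetric.

When $A$ is large, (1.1) is commonly solved by projection onto block Krylov subspaces; see Simoncini [16] and El Guennouni et al. [4]. Robbé and Sadkane [14] analyzed the restarted block versions of GMRES [15] and FOM. They proved that GMRES converges if the fields of values of $A$ and $B$ are disjoint. They also observed that the rank of the FOM residual is bounded by that of the last subdiagonal Arnoldi block, while the rank of the GMRES residual is not, and they counted this as an advantage of FOM. For shifted systems, Frommer and Glässner [7] prevent the growth of the rank by forcing collinear residuals. Soodhalter [17] instead restarts from the block of noncollinear residuals.

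A restart discards the Krylov basis, and it is expected to delay convergence. For one linear system with a normal matrix, Vecharynski and Langou [18] proved that the reduction factor of restarted GMRES never improves from one cycle to the next. Several methods limit the damage by storing additional vectors, such as harmonic Ritz vectors [11] or earlier corrections [1]. For functions of Hermitian matrices, Casulli and Simunec [3] compress the basis onto a rational Krylov subspace of the projected matrix.

We show that for Sylvester equations the unmodified restarted method may lose nothing at all, and we determine when this happens. Let $n$ and $d(A)$ be the degrees of the minimal polynomials of $B$ and $A$, let $m$ be the restart length, and let $q$ be the rank of the initial residual. Suppose that $d(A)\ge q(2n+m-1)$. Then restarted and unrestarted GMRES generate the same sequence of iterates either for almost all complex initial residuals of rank $q$, or for almost none. The first case occurs exactly when $A$ is normal with its eigenvalues on a line or a circle, $B$ has a certain mirror symmetry with respect to this curve, and each eigenvalue of $B$ has at least $q$ Jordan blocks of maximal size.

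This is an analogue, for restarts, of the theorem of Faber and Manteuffel [5] on optimal methods with a short recurrence. The matrices $A$ that appear are known to admit short recurrences for shifted systems, through the work of Paige and Saunders [13], Freund [6], and Jagels and Reichel [8]; see also [2,9]. We do not claim a cheaper algorithm than theirs. What appears to be new is that a restarted method, which keeps only its current iterate and residual, can be optimal, and that the cases where it is can be classified.

Section 2 defines the methods, and section 3 determines the range of the GMRES residual. The characterization is proved in section 4. Section 5 shows that a lossless restart is followed by an exact partial breakdown of block-Arnoldi, which limits its cost. Section 6 gives consequences and examples, including a family on which restarted GMRES needs about the square root of the worst-case number of iterations of restarted FOM.

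Exact arithmetic is assumed everywhere, and $A$ and $B$ have no common eigenvalue, so that $\mathcal S$ is invertible. We use the inner product $(Y,Z)_{\rm F}=\operatorname{trace}(Z^*Y)$, for which $\mathcal S^{\rm adj}(Y)=A^*Y-YB^*$. For a subspace $\mathcal V\subset\mathbb C^N$, we write $\mathcal V^p$ for the $N\times p$ matrices with columns in $\mathcal V$. The symbol $\ominus$ denotes a relative orthogonal complement. We set

$$\mathcal K_k(A,U)=\operatorname{Range}[U,AU,\dots,A^{k-1}U],$$

with $\mathcal K_k(A,U)=\{0\}$ for $k\le0$.

The monic minimal polynomial of $B$ is $\chi$, so $\deg\chi=n$ and $\chi(A)$ is invertible. For an eigenvalue $\mu$ of $B$, let $e_\mu$ be its multiplicity in $\chi$, let $P_\mu$ be its spectral projector, and put

$$L_\mu=(B-\mu I)^{e_\mu-1}P_\mu .$$

The resolvent $(zI-B)^{-1}$ has a pole of order $e_\mu$ at $\mu$, with leading coefficient $L_\mu$. The rank of $L_\mu$ is the number of Jordan blocks of maximal size for $\mu$. If $B$ is diagonalizable, it is the multiplicity of $\mu$.

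## 2. GMRES and restarted GMRES applied to Sylvester equations

Let $X_0$ be given, $R_0=C-\mathcal S(X_0)$ and $\mathcal K_k=\mathcal K_k(A,R_0)$. The $k$th GMRES iterate $X_k$ is the unique solution of

$$\min\big\{\|C-\mathcal S(X)\|_{\rm F}:\ X\in X_0+\mathcal K_k^{\,p}\big\}. \tag{2.1}$$

We write $R_k=C-\mathcal S(X_k)$ and $D_k=X_{k+1}-X_k$.

**Algorithm 2.1** (Restarted GMRES). Choose restart indices $0=k_0<k_1<\cdots$ and set $\widetilde X_0=X_0$. For $s=0,1,\dots$:

1. Form $\widetilde R_{k_s}=C-\mathcal S(\widetilde X_{k_s})$.
2. For $j=1,\dots,k_{s+1}-k_s$, let $\widetilde X_{k_s+j}$ minimize $\|C-\mathcal S(X)\|_{\rm F}$ over $\widetilde X_{k_s}+\mathcal K_j(A,\widetilde R_{k_s})^p$.

The choice $k_s=sm$ gives GMRES($m$), the restarted GMRES method of [14]. We call the algorithm *lossless* if $\widetilde X_k=X_k$ for every $k$, including the iterations inside a cycle. Since $\widetilde X_k\in X_0+\mathcal K_k^{\,p}$, this holds exactly when the two methods have the same residual norms at every iteration.

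The following lemma reduces the question to a single step.

**Lemma 2.2.** If

$$\operatorname{Range}(D_k)\subset\operatorname{Range}(R_k) \tag{2.2}$$

for all $k$, then algorithm 2.1 is lossless for every choice of restart indices. Conversely, if it is lossless, then (2.2) holds at each restart index.

*Proof.* Since $R_{k+1}=R_k-\mathcal S(D_k)$, condition (2.2) gives $\operatorname{Range}(R_{k+1})\subset\mathcal K_2(A,R_k)$. By induction, the columns of $D_{k+i}$ lie in $\mathcal K_{i+1}(A,R_k)$. Hence

$$X_{k+j}\in X_k+\mathcal K_j(A,R_k)^p\subset X_0+\mathcal K_{k+j}^{\,p}.$$

As $X_{k+j}$ is the minimizer over the larger set, it is the minimizer over the smaller one. The converse is the case $j=1$ of step 2. □

From now on we write $R_0=UW$, with $U\in\mathbb C^{N\times q}$, $W\in\mathbb C^{q\times p}$ and $q\le p$, and we use $\mathcal K_k=\mathcal K_k(A,U)$ in (2.1). This changes nothing when $W$ has rank $q$, which is true for almost every $W$. For fixed $U$, the matrices $R_k$ and $D_k$ now depend linearly on $W$.

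## 3. Relationship between the residual and the Krylov subspace

The residual $R_k$ is the orthogonal projection of $UW$ onto

$$\mathcal N_k=\mathcal K_{k+1}^{\,p}\ominus\mathcal S(\mathcal K_k^{\,p}).$$

**Lemma 3.1.** A matrix $R\in\mathcal K_{k+1}^{\,p}$ belongs to $\mathcal N_k$ if and only if

$$R^*Ax=BR^*x\quad\text{for all }x\in\mathcal K_k. \tag{3.1}$$

In this case $\operatorname{rank}(R)=\dim\mathcal K_{k+1}(B,R^*U)$. The map $R\mapsto R^*U$ is injective on $\mathcal N_k$, and the map $W\mapsto R_k$ is onto $\mathcal N_k$.

*Proof.* The first statement follows from

$$(\mathcal S(xy^*),R)_{\rm F}=y^*(R^*Ax-BR^*x).$$

By (3.1), $R^*A^jU=B^jR^*U$ for $j\le k$. Thus $\operatorname{Range}(R^*)=R^*\mathcal K_{k+1}=\mathcal K_{k+1}(B,R^*U)$. In particular, $R^*U=0$ implies $R=0$. The adjoint of $W\mapsto R_k$ is $R\mapsto U^*R$, which is therefore injective on $\mathcal N_k$. □

Define

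$$\mathcal L_k=\{h:\ h,Ah,\dots,A^{n-1}h\in\mathcal K_k\},\qquad \mathcal M_k=\mathcal K_{k+1}\ominus\chi(A)\mathcal L_k .$$

Since $\mathcal K_{k+1-n}\subset\mathcal L_k$, we have

$$\dim\mathcal M_k\le nq. \tag{3.2}$$

The next proposition identifies $\mathcal M_k$ as the part of the Krylov subspace that the residual can retain. No structure is required of $A$.

**Proposition 3.2.** Fix $U$.

1. For all $W$ and $k$, $\operatorname{Range}(R_k)\subset\mathcal M_k$.
2. Suppose that $\operatorname{rank}(L_\mu)\ge q$ for each eigenvalue $\mu$ of $B$. Then $\operatorname{Range}(R_k)=\mathcal M_k$ for all $k$, for every $W$ outside a proper algebraic subset of $\mathbb C^{q\times p}$.
3. If $B$ is normal, this equality holds whenever $\operatorname{rank}(WP_\mu)=q$ for each $\mu$.

*Proof.* 1. For $h\in\mathcal L_k$, relation (3.1) gives $R_k^*\chi(A)h=\chi(B)R_k^*h=0$.

2. The subspaces $\mathcal K_k$ are eventually constant, so it is enough to treat one $k$. The map $W\mapsto R_k$ is linear and onto $\mathcal N_k$, so it is enough to find one $R\in\mathcal N_k$ with range $\mathcal M_k$.

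Let $\mathcal V[z]$ denote the polynomials with coefficients in $\mathcal V$, and consider the $\mathbb C[z]$-module

$$\mathfrak M=\mathcal K_{k+1}[z]\big/\big((zI-A)\mathcal K_k[z]+\chi(z)\mathcal K_{k+1}[z]\big).$$

It is annihilated by $\chi$. It is generated by the $q$ columns of $U$, since $A^jU$ and $z^jU$ have the same class for $j\le k$. For each $\mu$, multiplication by $z$ on $\mathfrak M$ therefore has at most $q$ Jordan blocks, each of size at most $e_\mu$. By the hypothesis on $B$, there is an injective linear map $\iota:\mathfrak M\to\mathbb C^p$ with $\iota(zf)=B\iota(f)$.

Define $R$ by $R^*v=\iota([v])$ for $v\in\mathcal K_{k+1}$ and $R^*v=0$ for $v\perp\mathcal K_{k+1}$. Then (3.1) holds, so $R\in\mathcal N_k$. Suppose that $v\in\mathcal K_{k+1}$ and $R^*v=0$. Then

$$v=\chi(z)f(z)-(zI-A)x(z),\qquad f\in\mathcal K_{k+1}[z],\quad x\in\mathcal K_k[z].$$

After division of $x$ by $\chi$, we may assume that $\deg x<n$. Then $f$ is a constant $h$. With $x(z)=\sum x_jz^j$ and $\chi(z)=\sum\chi_jz^j$, comparison of coefficients gives

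$$x_{n-1}=h,\qquad x_{j-1}=Ax_j+\chi_jh\quad(1\le j<n),\qquad v=Ax_0+\chi_0h .$$

All $x_j$ lie in $\mathcal K_k$, so $h\in\mathcal L_k$, and $v=\chi(A)h$. Together with part 1, this shows that $\operatorname{Range}(R)=\mathcal M_k$.

3. For normal $B$, problem (2.1) splits along the eigenspaces of $B$. We get $R_kP_\mu=\Pi_\mu UWP_\mu$, where $\Pi_\mu$ is the orthogonal projector onto $((A-\mu I)\mathcal K_k)^\perp$. If every $WP_\mu$ has rank $q$, then

$$\operatorname{Range}(R_k)=\sum_\mu\Pi_\mu\operatorname{Range}(U).$$

Such $W$ form an open set on which this range is constant. If the set is nonempty, part 2 applies, so the range is $\mathcal M_k$. □

**Remark 3.3.** For $q=1$, the hypothesis of part 2 always holds. As long as $\dim\mathcal K_{k+1}=k+1$, comparison of polynomial degrees gives $\mathcal L_k=\mathcal K_{k+1-n}$. The GMRES residual then has rank $\min(k+1,n)$ for almost every $W$, whereas the FOM residual has rank at most one. Thus the first restart of GMRES is implicitly a thick restart, similar in spirit to the explicit compression in [3].

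## 4. Characterization of lossless restarts

Let $\Gamma$ be a line or a circle, and let $\sigma$ be the reflection of the Riemann sphere in $\Gamma$. The function $\varphi(z)=\overline{\sigma(z)}$ is a Möbius transformation, and $\varphi(z)=\bar z$ on $\Gamma$. For the real axis $\varphi(z)=z$, and for the unit circle $\varphi(z)=1/z$. Put

$$G(z)=(\varphi(z)I-B^*)^{-1},\qquad F(z)=G(z)(zI-B)^{-1}.$$

**Definition 4.1.** The matrix $B$ is *mirrored in* $\Gamma$ if $\chi(z)F(z)$ is a matrix polynomial of degree less than $n$.

The following lemma gives the geometric meaning of this definition.

**Lemma 4.2.** Consider the two conditions:

- (M1) $\sigma$ permutes the eigenvalues of $B$ without fixed points, and $e_{\sigma(\mu)}=e_\mu$ for each $\mu$;
- (M2) the generalized eigenspaces of $\mu$ and $\sigma(\mu)$ are orthogonal for each $\mu$.

If $B$ is mirrored in $\Gamma$, then (M1) holds. If (M1) and (M2) hold, then $B$ is mirrored in $\Gamma$. A diagonalizable $B$ is mirrored in $\Gamma$ if and only if both hold.

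*Proof.* On the sphere, the poles of $G$ are the points $\sigma(\nu)$, where $\nu$ is an eigenvalue of $B$. The pole at $\sigma(\nu)$ has order $e_\nu$, and its leading coefficient is a nonzero multiple of $L_\nu^*$.

Let $B$ be mirrored. Then $G(z)=F(z)(zI-B)$ is finite at infinity, and its only possible poles are the eigenvalues $\mu$, with order at most $e_\mu$. So $\sigma(\nu)$ is an eigenvalue and $e_\nu\le e_{\sigma(\nu)}$. Equality follows because $\sigma$ is an involution. The coefficient of $(z-\mu)^{-2e_\mu}$ in $F$ must vanish, which means

$$L_{\sigma(\mu)}^*L_\mu=0.$$

This excludes $\sigma(\mu)=\mu$. For diagonalizable $B$, it is condition (M2).

Now assume (M1) and (M2). Near $\mu$, the functions $G(z)$ and $(zI-B)^{-1}$ differ by analytic functions from $G(z)P_{\sigma(\mu)}^*$ and $P_\mu(zI-B)^{-1}$. Since $P_{\sigma(\mu)}^*P_\mu=0$, the pole of $F$ at $\mu$ has order at most $e_\mu$. There are no other poles, and $F(\infty)=0$. Hence $B$ is mirrored. □

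We can now state the main result.

**Theorem 4.3.** Let $1\le q\le p$ and $m\ge1$, and consider the following statements.

**(a)** There is a line or a circle $\Gamma$ such that

- (i) $A$ is normal and its eigenvalues lie on $\Gamma$;
- (ii) $B$ is mirrored in $\Gamma$;
- (iii) $\operatorname{rank}(L_\mu)\ge q$ for each eigenvalue $\mu$ of $B$.

**(b)** For every $U\in\mathbb C^{N\times q}$ and almost every $W\in\mathbb C^{q\times p}$, algorithm 2.1 with $R_0=UW$ is lossless for every choice of restart indices.

**(c)** The pairs $(U,W)$ for which GMRES($m$) with $R_0=UW$ is lossless do not form a null set in $\mathbb C^{N\times q}\times\mathbb C^{q\times p}$.

Then (a) ⇒ (b) ⇒ (c). If $d(A)\ge q(2n+m-1)$, the three statements are equivalent.

### 4.1. Sufficiency

**Proposition 4.4.** If (i) and (ii) hold, then $\operatorname{Range}(D_k)\subset\mathcal M_k$ for all $U$, $W$ and $k$.

*Proof.* Write $\chi(z)F(z)=\sum_{j<n}z^jQ_j$. If $Au=\lambda u$, then $A^*u=\bar\lambda u$, and

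$$\mathcal S^{\rm adj}\mathcal S(uy^*)=uy^*(\lambda I-B)(\bar\lambda I-B^*). \tag{4.1}$$

The right-hand side is $uy^*F(\lambda)^{-1}$, because $\lambda\in\Gamma$. The eigenvectors of $A$ span $\mathbb C^N$, so

$$\chi(A)Z=\mathcal S^{\rm adj}\mathcal S\Big(\sum_{j<n}A^jZQ_j\Big)\quad\text{for all }Z\in\mathbb C^{N\times p}.$$

Take $Z\in\mathcal L_k^{\,p}$. Then $Z'=\sum_{j<n}A^jZQ_j$ belongs to $\mathcal K_k^{\,p}$, and

$$(D_k,\chi(A)Z)_{\rm F}=(\mathcal S(D_k),\mathcal S(Z'))_{\rm F}=(R_k-R_{k+1},\mathcal S(Z'))_{\rm F}=0 .$$

Thus the columns of $D_k$, which lie in $\mathcal K_{k+1}$, are orthogonal to $\chi(A)\mathcal L_k$. □

Propositions 3.2 and 4.4 and lemma 2.2 prove (a) ⇒ (b). The implication (b) ⇒ (c) follows from Fubini's theorem.

### 4.2. Necessity

We need the following lemma. Statements of this type, with $T=M^*$ and $q=1$, occur in the theory of short recurrences; see [5,10].

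**Lemma 4.5.** Let $M$ and $T$ be $\ell\times\ell$ matrices, with $M$ nonderogatory and $\ell\ge2nq$. Suppose that $Ty_1\in\mathcal K_n(M,Y)$ for almost every $Y=[y_1,\dots,y_q]\in\mathbb C^{\ell\times q}$. Then $T$ is a polynomial in $M$ of degree less than $n$.

*Proof.* Let $Y'$ and $Y''$ have $q-1$ columns each. For almost every $(y,Y',Y'')$, the space $\mathcal K_n(M,[y,Y',Y''])$ has dimension $(2q-1)n$. Indeed, this dimension is attained when the columns are $v,M^nv,M^{2n}v,\dots$ for a cyclic vector $v$. Hence, for almost every triple,

$$Ty\in\mathcal K_n(M,[y,Y'])\cap\mathcal K_n(M,[y,Y''])=\mathcal K_n(M,y).$$

By continuity, $Ty\in\mathcal K_n(M,y)$ for every cyclic vector $y$.

Identify $\mathbb C^\ell$ with the algebra $\mathcal A=\mathbb C[z]/(\omega)$, where $\omega$ is the minimal polynomial of $M$, so that $M$ is multiplication by $z$. The cyclic vectors are the invertible elements. For each of them, $f^{-1}Tf$ is represented by a polynomial of degree less than $n$. In particular, so is $t=T1$. After subtracting $t(M)$ from $T$, we may assume that $T1=0$, and we must show that $T=0$.

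Let $\tau(f)$ be the coefficient of $z^{\ell-1}$ in the reduced representative of $f$. If $f\ne0$, then $\tau(z^jf)\ne0$ for $j=\ell-1-\deg f$. Since $n\le\ell-1$, we have $\tau(f^{-1}Tf)=0$ for all invertible $f$. Taking $f=1-\varepsilon h$ and expanding in $\varepsilon$ gives

$$\tau(h^j\,Th)=0\quad\text{for all }h\in\mathcal A,\ j\ge0 .$$

For $h$ near $z$, the powers of $h$ span $\mathcal A$, so $Th=0$. Thus $T$ vanishes on an open set, and $T=0$. □

*Proof of* (c) ⇒ (a). Let $k$ be the multiple of $m$ with $2n-1\le k\le2n+m-2$, and put $\ell=q(k+1)$. Then $2nq\le\ell\le d(A)$.

*Step 1: from a non-null set to every $U$.* Let $\Omega$ be the set of $U$ with $\dim\mathcal K_{k+1}=\ell$. It contains $[b,A^{k+1}b,\dots,A^{(q-1)(k+1)}b]$ when the minimal polynomial of $b$ has degree $d(A)$. So $\Omega$ is the complement of a proper complex algebraic set. It is therefore open, connected and of full measure. On $\Omega\times\mathbb C^{q\times p}$, the matrices $R_k$ and $D_k$ are real analytic functions of $(U,W)$, because they come from least squares problems of full rank.

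Let $r$ be the maximum of $\dim\mathcal K_{k+1}(B,V)$ over $V\in\mathbb C^{p\times q}$. By lemma 3.1, $\operatorname{rank}(R_k)\le r$. By (c) and lemma 2.2, $\operatorname{rank}[R_k,D_k]\le r$ on a non-null set. The minors are real analytic, so this inequality holds on all of $\Omega\times\mathbb C^{q\times p}$.

For fixed $U\in\Omega$ we have $\dim\mathcal N_k=pq$. Both maps in lemma 3.1 are then bijective, and $\operatorname{rank}(R_k)=r$ for almost every $W$. Consequently (2.2) holds at this $k$ for *every* $U\in\Omega$ and almost every $W$.

*Step 2: the last iteration in an invariant subspace.* Let $\mathcal U$ be any cyclic invariant subspace of $A$ of dimension $\ell$. When the columns of $U$ lie in $\mathcal U$, the matrices $R_k$ and $D_k$ depend only on the restriction of $A$ to $\mathcal U$. Until step 6, $A$ denotes this restriction, written in an orthonormal basis. It is nonderogatory of order $\ell$.

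Almost every $Y\in\mathbb C^{\ell\times q}$ satisfies $\mathcal K_{k+1}(A^*,Y)=\mathbb C^\ell$. For such $Y$, define $U$ by

$$Y^*A^jU=0\quad(0\le j<k),\qquad Y^*A^kU=I_q .$$

The block matrix $(Y^*A^{i+j}U)_{0\le i,j\le k}$ is anti-triangular and invertible. Hence $U\in\Omega$, $\mathcal K_{k+1}=\mathbb C^\ell$ and $\mathcal K_k=\operatorname{Range}(Y)^\perp$. The iterate $X_{k+1}$ is exact, so $D_k=\mathcal S^{-1}(R_k)$. Moreover, $\mathcal N_k$ consists of the matrices $(\mathcal S^{\rm adj})^{-1}(YV^*)$ with $V\in\mathbb C^{p\times q}$. With $\mathcal T=(\mathcal S^{\rm adj}\mathcal S)^{-1}$, step 1 gives

$$\operatorname{Range}\mathcal T(YV^*)\subset\operatorname{Range}\,(\mathcal S^{\rm adj})^{-1}(YV^*)\quad\text{for almost every }V. \tag{4.2}$$

*Step 3: normality.* Write $E(z)=\chi(z)(zI-B)^{-1}=\sum_{j<n}z^jE_j$. Then $\mathcal S^{-1}(Z)=\chi(A)^{-1}\sum_jA^jZE_j$, and hence

$$\chi(A)^*\,(\mathcal S^{\rm adj})^{-1}(Z)=\sum_{j<n}(A^*)^jZE_j^*. \tag{4.3}$$

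By (4.2) and (4.3), the columns of $\chi(A)^*\mathcal T(YV^*)$ lie in $\mathcal K_n(A^*,Y)$. This holds for almost every $V$, hence for all $V$. Take $V=[x,0,\dots,0]$. Lemma 4.5, with $M=A^*$, then applies to each of the maps

$$y\mapsto\chi(A)^*\mathcal T(yx^*)x',\qquad x,x'\in\mathbb C^p.$$

So there are $p\times p$ matrices $Q_j$ such that

$$\chi(A)^*\,\mathcal T(Z)=\sum_{j<n}(A^*)^jZQ_j^*. \tag{4.4}$$

Since $\mathcal T$ is self-adjoint, we also have

$$\mathcal T(Z)=\chi(A)^{-1}\sum_{j<n}A^jZQ_j. \tag{4.5}$$

Thus $\mathcal T$ commutes with left multiplication by $A$. So does $\mathcal S$, and therefore so does $\mathcal S^{\rm adj}=\mathcal T^{-1}\mathcal S^{-1}$. This means that $A^*A=AA^*$.

*Step 4: the curve and the mirror condition.* Being normal and nonderogatory, $A$ has $\ell$ distinct eigenvalues. Put $Q(z)=\sum_jz^jQ_j$. By (4.1) and (4.5), each eigenvalue $\lambda$ satisfies

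$$(\bar\lambda I-B^*)^{-1}(\lambda I-B)^{-1}=Q(\lambda)/\chi(\lambda). \tag{4.6}$$

Choose a unit vector $v$ with $Bv=\mu v$. Multiplying (4.6) by $v^*$ and $v$ shows that $v^*Q(\lambda)v\neq0$ and $\bar\lambda=\varphi(\lambda)$, where

$$\varphi(z):=\bar\mu+\frac{\chi(z)/(z-\mu)}{v^*Q(z)v}=\frac{f_1(z)}{f_0(z)},\qquad f_0=v^*Qv,\quad\deg f_0,\deg f_1\le n-1 .$$

The function $\varphi$ is not constant, since $\ell\ge2$. Hence $n\ge2$ and $\ell\ge4$.

By (4.6), the matrix polynomial

$$(f_1(z)I-f_0(z)B^*)\,Q(z)\,(zI-B)-f_0(z)\chi(z)I$$

vanishes at $\ell\ge2n$ points. Its degree is at most $2n-1$, so it is zero. Therefore

$$(\varphi(z)I-B^*)^{-1}=Q(z)(zI-B)/\chi(z). \tag{4.7}$$

We count the poles on the sphere, with their orders. The right-hand side has at most $n$. On the left, a solution of $\varphi(z)=\bar\nu$ of multiplicity $j$, where $\nu$ is an eigenvalue of $B$, gives a pole of order $je_\nu$. The total is $n\deg\varphi$. Hence $\varphi$ has degree one.

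The anti-Möbius map $\sigma(z)=\overline{\varphi(z)}$ fixes every eigenvalue of $A$. Let $\Gamma$ be the line or circle through three of them. The composition of $\sigma$ with the reflection in $\Gamma$ is a Möbius map with three fixed points, so $\sigma$ is this reflection. All eigenvalues of $A$ therefore lie on $\Gamma$. By (4.7), $\chi F=Q$, which proves (ii).

*Step 5: the multiplicities.* Fix $Y$ as in step 2. The columns of $(A^*)^jY$, $j<n$, are linearly independent. By (4.2)–(4.4), for almost every $V$ there is a $p\times p$ matrix $H$ with $Q_jV=HE_jV$ for all $j$. For an eigenvalue $\mu$ of $B$, this gives $Q(\mu)V=HE(\mu)V$. The matrix $E(\mu)$ is a nonzero multiple of $L_\mu$, so

$$\operatorname{rank}\left(\begin{pmatrix}Q(\mu)\\ L_\mu\end{pmatrix}V\right)\le\operatorname{rank}(L_\mu)\quad\text{for almost every }V\in\mathbb C^{p\times q}.$$

Suppose that $\operatorname{rank}(L_\mu)<q$. Then the stacked matrix itself has the same rank as $L_\mu$, so $Q(\mu)$ vanishes on the null space of $L_\mu$.

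Let $\nu=\sigma(\mu)$. By lemma 4.2, $\nu$ is an eigenvalue of $B$ with $\nu\ne\mu$ and $e_\nu=e_\mu$. Take $v\ne0$ in $\operatorname{Range}(L_\nu)$. Then $Bv=\nu v$, $L_\mu v=0$ and $L_\nu^*v\ne0$. It follows that $F(z)v=G(z)v/(z-\nu)$ has a pole of order exactly $e_\mu$ at $\mu$. Hence $Q(\mu)v\ne0$, a contradiction. This proves (iii).

*Step 6: return to the whole matrix.* Every monic divisor of degree $\ell$ of the minimal polynomial of $A$ is the minimal polynomial of the restriction to some cyclic invariant subspace. By step 3, none of these divisors has a multiple root, so $A$ is diagonalizable.

Any $\ell$ eigenvectors with distinct eigenvalues span a cyclic invariant subspace. By steps 3 and 4, eigenvectors of distinct eigenvalues are orthogonal, and any four eigenvalues lie on a line or a circle. Three points determine this curve, so (i) holds. □

**Remark 4.6.**

1. Statement (a) forces $n\ge2$ and $p\ge2q$. Under the assumption on $d(A)$, restarting is thus almost never lossless for a linear system with one or several right-hand sides ($B=0$), or when $q=p$.
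2. Some lower bound on $d(A)$ is needed. If $q=1$ and $d(A)\le n$, remark 3.3 gives $\mathcal M_k=\mathcal K_{k+1}$ until GMRES terminates. Then (b) holds without any structure of $A$.
3. The exceptional $W$ in the proof of (a) ⇒ (b) lie in a proper algebraic set. So (a) also implies losslessness for almost every real $W$.

## 5. Breakdown in block-Arnoldi

A residual of rank $nq$ seems to make a cycle of length $m$ cost $mnq$ products with $A$. The next proposition shows that the block size is at most $2q$ after the first step.

**Proposition 5.1.** Let $A$ be normal with its eigenvalues on a line or a circle. Then, for all $k\ge0$ and $m\ge1$,

$$\dim\mathcal K_m(A,R_k)\le q(n+2m-2).$$

*Proof.* We have either $A^*=\alpha I+\beta A$ or $A^*=\alpha I+\beta(A-cI)^{-1}$, with $\beta\ne0$. In both cases, every subspace $\mathcal V$ satisfies

$$\dim(\mathcal V+A^*\mathcal V)=\dim(\mathcal V+A\mathcal V). \tag{5.1}$$

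By (3.1), the columns of $A^*R_k-R_kB^*$ lie in $(\mathcal K_{k+1}+A^*\mathcal K_{k+1})\ominus\mathcal K_k$. By (5.1), this space has dimension $\dim\mathcal K_{k+2}-\dim\mathcal K_k\le2q$. Applying (5.1) to $\mathcal V=\operatorname{Range}(R_k)$ now gives

$$\dim\mathcal K_2(A,R_k)\le\operatorname{rank}(R_k)+2q .$$

The increments in the dimensions of block Krylov subspaces do not increase. Finally, $\operatorname{rank}(R_k)\le nq$ by proposition 3.2 and (3.2). □

Suppose that dependent vectors are eliminated in block-Arnoldi, as in [14, algorithm 6.1], and that the residual is updated from the Arnoldi relation. A cycle of lossless GMRES($m$) then needs at most $q(n+2m-2)$ products with $A$. Without breakdown, the same iterations of unrestarted GMRES need $qm$ products.

## 6. Consequences and illustrations

For real data with $B$ normal, there is no exceptional set.

**Corollary 6.1.** Let $A$ be real symmetric, and let $B$ be real normal without real eigenvalues. If $R_0$ is real of rank one, then algorithm 2.1 is lossless for every choice of restart indices. It reaches the solution after at most $d(A)$ iterations, and

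$$\|C-\mathcal S(\widetilde X_k)\|_{\rm F}\le\Big(\max_{\mu\in\operatorname{sp}(B)}\ \min_{\substack{\deg f\le k\\ f(\mu)=1}}\ \max_{\lambda\in\operatorname{sp}(A)}|f(\lambda)|\Big)\|R_0\|_{\rm F}. \tag{6.1}$$

If, in addition, the eigenvalues of $B$ are simple, then for every real $C$ a real initial guess with $\operatorname{rank}(R_0)\le1$ can be computed with $p-1$ products with $A$.

*Proof.* Write $R_0=bw^*$ with real $b$ and $w$, and diagonalize $B$ unitarily. If $w^*P_\mu=0$, then also $w^*P_{\bar\mu}=0$. The corresponding columns of the residual stay zero in both methods and can be deleted. The remaining diagonal matrix is mirrored in the real axis, by lemma 4.2. Part 3 of proposition 3.2, proposition 4.4 and lemma 2.2 show that the algorithm is lossless.

The space $\mathcal K_{d(A)}$ is invariant under $A$, which gives termination. Inequality (6.1) follows by applying the usual polynomial bound to each shifted system.

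For the last statement, choose a real $w$ such that $w^*,w^*B,\dots,w^*B^{p-1}$ are independent, and write $C=\sum_{j<p}c_jw^*B^j$. Put $h_{p-1}=c_{p-1}$ and $h_j=c_j+Ah_{j+1}$ for $j=p-2,\dots,0$. For

$$X_0=-\sum_{j=1}^{p-1}h_jw^*B^{j-1},$$

the sum in $\mathcal S(X_0)$ telescopes, and $R_0=h_0w^*$. □

The reduction to a common right-hand side is due, for shifted systems, to Osborn [12], who also observed that it may increase the initial residual considerably.

For Hermitian $A$, a missing mirror symmetry can be supplied by auxiliary columns.

**Corollary 6.2.** Let $A$ be Hermitian, and assume that $B$ and $B^*$ have no common eigenvalue. Let $C=UW$ have rank $q$, and put

$$B'=I_q\otimes\operatorname{diag}(B,B^*),\qquad\widehat B=\operatorname{diag}(B,B').$$

Apply algorithm 2.1, with zero initial guess and any restart indices, to

$$A\widehat X-\widehat X\widehat B=U[W,W'].$$

For almost every $W'\in\mathbb C^{q\times2pq}$, the first $p$ columns of its iterates are the unrestarted GMRES iterates for (1.1) with $X_0=0$.

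*Proof.* The minimal polynomial of both $B'$ and $\widehat B$ is the product of those of $B$ and $B^*$. For the real axis, the function $F$ associated with $\widehat B$ is block diagonal, with blocks $(zI-B^*)^{-1}(zI-B)^{-1}$ and $(zI-B)^{-1}(zI-B^*)^{-1}$. Hence $\widehat B$ is mirrored.

The enlarged problem (2.1) has the same Krylov subspaces as the original one, and it splits into the problems for $B$ and $B'$. By proposition 3.2, for almost every $W'$ the auxiliary columns of the residual already span the space $\mathcal M_k$ associated with $\widehat B$. Proposition 4.4 and lemma 2.2 complete the proof. □

For an arbitrary $B$, the hypothesis holds for $B+i\varepsilon I$ with any small real $\varepsilon\ne0$. This perturbation changes the unrestarted iterates by $O(\varepsilon)$, since the subspaces in (2.1) do not depend on it.

The following example can be checked by hand. Its fields of values intersect.

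**Example 6.3.** Take $X_0=0$ and

$$A=\begin{pmatrix}-1&0&0\\0&0&0\\0&0&1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad C=\begin{pmatrix}1&0\\1&0\\1&0\end{pmatrix}.$$

GMRES(1) gives

$$\widetilde R_1=\frac15\begin{pmatrix}2&3\\2&0\\2&-3\end{pmatrix},\qquad \widetilde R_2=\frac1{10}\begin{pmatrix}-1&1\\4&0\\-1&-1\end{pmatrix}.$$

If $x$ is the first column of $\widetilde R_2$, then $\mathcal S([0,x])=\widetilde R_2$. Hence $\widetilde R_3=0$, although the third cycle searches only a plane. FOM(1), which makes the new residual orthogonal to the search space, has residual norm $\sqrt2$ after every cycle.

Our last result compares worst-case iteration counts.

**Proposition 6.4.** Let $0<\delta\le1$, $\mu=1+\delta+i\delta$, $m\ge1$ and

$$B=\begin{pmatrix}1+\delta&\delta\\-\delta&1+\delta\end{pmatrix}.$$

Consider real symmetric matrices $A$ with spectrum in $[-1,1]$ and real initial residuals $R_0=[b,0]$.

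1. For all such $A$ and $b$, the relative residual of GMRES($m$) after $k$ iterations is at most $2e^{-k\sqrt\delta}$.
2. For some $A$ and $b$, the relative residual of FOM($m$) is at least $e^{-\sqrt2\,mk\delta}$ for every multiple $k$ of $m$.
3. Statement 2 also holds for ordinary GMRES($m$) applied to the equivalent complex system $(A-\mu I)x=b$.

*Proof.* Let $T_k$ be the Chebyshev polynomial of the first kind. For $x\le1$,

$$1+\delta-x\le|\mu-x|\le1+\sqrt2\,\delta-x. \tag{6.2}$$

Hence $|T_k(\mu)|\ge T_k(1+\delta)\ge\frac12e^{k\sqrt\delta}$, where we used $\cosh\sqrt\delta\le1+\delta$. Statement 1 follows from (6.1).

For the lower bounds, take $A=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$ with $\lambda_j=\cos(j\pi/m)$. We use the inequality $T_m(1+t)\le e^{m^2t}$ for $t\ge0$, which follows by factoring $T_m$ and using $T_m'(1)=m^2$.

For statement 2, let $b_0^2=b_m^2=\frac12$ and $b_j^2=1$ otherwise. Discrete Chebyshev orthogonality gives $T_m(A)b\perp\mathcal K_m(A,b)$. The FOM residual after one cycle is therefore $T_m(A)R_0T_m(B)^{-1}$. The vector $T_m(A)b$ differs from $b$ only by signs, so the same formula holds in every cycle. The matrix $T_m(B)$ is $|T_m(\mu)|$ times a rotation. Each cycle thus divides the residual norm by $|T_m(\mu)|$, which is at most $e^{\sqrt2m^2\delta}$ by (6.2).

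For statement 3, let $l_j$ be the Lagrange polynomials of the nodes $\lambda_j$. Put $b_j^2=|l_j(\mu)|$ and $\Lambda=\sum_j|l_j(\mu)|$. The residual polynomial $f$ minimizes $\sum_jb_j^2|f(\lambda_j)|^2$ subject to $\sum_jl_j(\mu)f(\lambda_j)=1$. The Cauchy–Schwarz inequality gives $|f(\lambda_j)|=1/\Lambda$ for all $j$. Each cycle therefore divides the residual norm by $\Lambda$. By (6.2),

$$\Lambda\le\sum_j|l_j(1+\sqrt2\,\delta)|=T_m(1+\sqrt2\,\delta)\le e^{\sqrt2m^2\delta}.\qquad\square$$

For fixed $m$ and a fixed tolerance, GMRES($m$) thus needs $O(\delta^{-1/2})$ iterations on this family, with at most two products with $A$ per iteration. The other two restarted methods can need a number of order $\delta^{-1}$. The field of values bound of [14, proposition 4.1] guarantees only $O(\delta^{-2})$.

## 7. Conclusion

The additional rank of the GMRES residual carries information from the discarded Krylov basis. Theorem 4.3 determines when this information is enough to continue the unrestarted iteration, for generic complex residuals of rank $q$ and under the assumption $d(A)\ge q(2n+m-1)$. In those cases GMRES($m$) terminates finitely for every $m$, whether or not the fields of values are separated, and it can be much faster than restarted FOM.

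The necessity proof uses the first iteration after a restart. For $m>1$, we have not decided whether agreement at the ends of the cycles alone forces the same structure. The effects of rounding errors and of numerical rank truncation are also left open.
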